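# THREE BOTTLENECKS DETERMINE THE SUCCINCTNESS OF ONE-HEAD FIXED-PRECISION TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the succinctness of softmax transformers depends on precision $p$, width $d$, depth $L$, and alphabet size $k$. The model has causal masking, one head per layer, exact attention sums, and no positional encodings. Put

$$E:=\min\{\,pd+\log L,\;\; pL+\log k,\;\; pk+k\log(1+L/k)\,\}.$$

For $p\ge14$, $k\ge5$, and $d,L$ above an absolute constant, the smallest equivalent NFAs and DFAs have $2^{2^{\Theta(E)}}$ states in the worst case. The worst-case length of a shortest accepted word is $2^{\Theta(E)}$.

For fixed $p\ge14$, fixed $k\ge2$, and unrestricted width, the bounds sharpen to $2^{\Theta(L^{k-1}\log L)}$ and $\Theta(L^k)$, and there is a polynomial-size translation into C-RASP$_+$. The known doubly exponential separation over a fixed alphabet therefore cannot be achieved at constant precision.

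If the alphabet may grow, 14 bits suffice. The worst case at description length $S$ is then $2^{2^{\Theta(S^{1/3})}}$ states, and nonemptiness is NEXP-complete. At that precision, nonemptiness becomes NP-complete when any one of width, depth, and alphabet size is bounded by a sufficiently large constant.

## 1 INTRODUCTION

Which resources make a transformer succinct? Anonymous (2026) proves three results about fixed-precision softmax transformers over a fixed alphabet. They can be doubly exponentially smaller than finite automata, they can be exponentially smaller than C-RASP$_+$ programs, and their nonemptiness problem is NEXP-complete. The precision in these constructions does not depend on the input length, but it grows along the family, as does the width. We ask how far each resource can be reduced.

The existing bounds leave a wide gap. At width and precision $\Theta(n)$, Anonymous (2026) constructs languages with $2^{\Theta(2^n)}$ states, while the general upper bound in that paper allows $2^{2^{\Theta(n^2)}}$. In a related model, Henry et al. (2026) give two upper bounds on shortest distinguishing words. One is exponential in the head dimension, and the other is $O(L^k)$ for a fixed number format and alphabet. Their lower bounds are linear in the depth and in the size of the number format. We prove counterparts of these two upper bounds, add a third, and construct transformers that match the minimum of the three up to a polynomial.

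**A tight bound in four parameters.** We work in the model of Anonymous (2026): causal masking, one head per layer, exact attention sums, and no positional encodings. Define

$$E(p,d,L,k):=\min\{\,\underbrace{pd+\log L}_{\text{width}},\;\; \underbrace{pL+\log k}_{\text{depth}},\;\; \underbrace{pk+k\log(1+L/k)}_{\text{alphabet}}\,\}.\tag{1}$$

For $p\ge14$, $k\ge5$, and $d,L$ above an absolute constant, worst-case NFA and DFA size is $2^{2^{\Theta(E)}}$ and worst-case witness length is $2^{\Theta(E)}$ (Theorem 11). The implied constants are absolute. If also $p\ge\log(Lk)$, then $E=\Theta(p\min\{d,L,k\})$.

**Constant precision.** Fix $p\ge14$. All three results of Anonymous (2026) then depend on whether the alphabet may grow. The table gives worst-case values at description length $S$ (Theorems 12, 14 and 15, and Corollary 13).

| Alphabet | NFA and DFA states | C-RASP$_+$ size | Nonemptiness |
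|---|---|---|---|
| fixed, $k\ge2$ | $2^{S^{\Theta(1)}}$ | polynomial | NP-complete |
| unrestricted | $2^{2^{\Theta(S^{1/3})}}$ | $2^{\Theta(S^{1/3})}$ | NEXP-complete |

In the first row we also find the exact order of growth in the depth. Witness length is $\Theta(L^k)$, so the degree in the bound of Henry et al. (2026) is attained in this model. The logarithm of the state count is only $\Theta(L^{k-1}\log L)$.

**Proof strategy.** The upper bounds count the positions that change what attention remembers. The lower bounds give many positions distinct addresses and compare two copies of a table. To match (1), a constant number of letters, layers, and coordinates must contribute $\Omega(p)$ address bits. Comparing such addresses by a dot product uses their squares. We let the input supply each square through a letter count, and we certify it with two attention layers.

## 2 PRELIMINARIES

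Logarithms have base two, and $[m]:=\{1,\dots,m\}$. An input is a word $w=a_1\cdots a_N$. We write $\chi_a(i)$ for the indicator of $a_i=a$.

### 2.1 Fixed-precision softmax transformers

**Numbers.** For $p>s\ge1$, put $\delta:=2^{-s}$ and $\mathbb F_{p,s}:=\{m\delta: m\in\mathbb Z,\ -2^{p-1}\le m<2^{p-1}\}$. The map $\mathrm{round}$ sends reals to this grid and clips at its ends. It rounds either downward or to the nearest point with a fixed tie rule. Each affine map and dot product is rounded once, after exact evaluation.

**Layers.** Position $0$ holds a marker BOS, and positions $1,\dots,N$ are *ordinary*. Position $i$ *sees* the positions $j\le i$. Its state $\mathbf h_i^0$ is the embedding of its symbol. Layer $\ell$ obtains $\mathbf q_i,\mathbf k_i,\mathbf v_i$ from $\mathbf h_i^{\ell-1}$ by affine maps and computes

$$\sigma_{ij}:=\mathrm{round}\langle\mathbf q_i,\mathbf k_j\rangle,\qquad U_{ij}:=\mathrm{round}(e^{\sigma_{ij}}),\qquad \alpha_{ij}:=\mathrm{round}\Big(U_{ij}\Big/\sum_{j'\le i}U_{ij'}\Big),$$

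$$\mathbf c_i:=\mathrm{round}\Big(\sum_{j\le i}\alpha_{ij}\mathbf v_j\Big),\qquad \mathbf h_i^\ell:=f^\ell(\mathbf h_i^{\ell-1}+\mathbf c_i).$$

Both sums are exact, and a zero denominator gives the context $\mathbf c_i=0$. The map $f^\ell$ is affine–ReLU–affine. A word is accepted if a designated coordinate of the last state at the last position is positive.

In the *average-hard* variant, the $m$ visible positions of maximum score receive coefficient $\mathrm{round}(1/m)$ and all others receive zero. Every result below holds for both attention rules and both roundings.

**Size.** Hidden states have the same dimension $d_0$ in every layer. The *width* bounds $d_0$ and the dimensions of queries, keys, and feed-forward layers. The description length $|T|$ charges $p$ bits for each entry of each matrix, bias, and embedding. For width $d$, depth $L\ge1$, and $k$ letters,

$$\max\{pLd_0^2,\ k\}\le|T|=O\big(p(Ld^2+kd)\big).\tag{2}$$

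### 2.2 Measures of succinctness

Let $\mathrm{nfa}(T)$ and $\mathrm{dfa}(T)$ be the least numbers of states of an NFA and a DFA equivalent to $T$. Let $\mathrm{len}(T)$ be the length of a shortest accepted word, or $0$ if there is none.

**Definition 1 (Worst case).** Given $p,d,L,k$, let $\mathrm{nfa}^*$, $\mathrm{dfa}^*$, and $\mathrm{len}^*$ be the maxima of these measures over transformers with precision $p$, any $s$, width at most $d$, depth at most $L$, and at most $k$ letters.

A C-RASP$_+$ program (Yang et al., 2026) is a list of Boolean definitions, evaluated at every position. A definition may use letter tests, connectives, and earlier definitions. It may also compare a constant with a nonnegative integer combination of counts $\#[\psi](i):=|\{j\in[i]:\psi(j)\}|$. The last definition at the last position decides acceptance, and one extra bit decides the empty word. Constants are written in binary and references have unit size. Let $\mathrm{cr}(T)$ be the least size of a program equivalent to $T$.

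## 3 ACTIVE POSITIONS

Fix a transformer $T$ with precision $p$, hidden dimension at most $d$, depth $L$, and at most $k$ letters. This section assumes no lower bounds on these parameters. Put $K:=2^{p+s}\le2^{2p-1}$. Let $\mathcal H_i^\ell$ be the multiset $\{\mathbf h_1^\ell,\dots,\mathbf h_i^\ell\}$ with each multiplicity capped at $K$. We start from an observation of Anonymous (2026, proof of Proposition 9).

**Lemma 2 (Saturation).** *At an ordinary position, $\mathbf h_i^{\ell-1}$ and $\mathcal H_i^{\ell-1}$ determine $\mathbf h_i^\ell$.*

*Proof.* The states of BOS do not depend on the word. Call an ordinary position $j\le i$ *relevant* if $U_{ij}>0$, or, for average-hard attention, if it has maximum score. The given data determine which vectors occur at relevant positions, and whether there are at least $K$ such positions.

If there are, the softmax denominator is at least $K\delta=2^p$, while every weight is below $2^{p-s-1}$. Every quotient is then below $\delta/2$, as is $1/K$. So the context is zero under either attention rule. Otherwise all relevant multiplicities are stored exactly, and they determine the context. ■

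The *memory* of $w$ is $(\mathcal H_{|w|}^0,\dots,\mathcal H_{|w|}^{L-1})$. By Lemma 2, the memory of $w$ and a letter $a$ determine both the memory of $wa$ and whether $wa$ is accepted. A position is *active* if reading it changes the memory. Deleting any set of inactive positions preserves the final memory.

**Proposition 3 (Three bottlenecks).** *Every word has at most*

$$W:=\min\{L2^{pd}K,\ \ k2^{3pL},\ \ \Delta\},\qquad \Delta:=\sum_{j\ge0}\binom Lj\binom kjK^j\le(1+KL)^k,$$

*active positions.*

The first bound is due to Anonymous (2026). The third is a counterpart of Lemma 3.1 of Henry et al. (2026). We prove it in a form that also counts states.

*Proof.* Fix a word, and let $\tau_\ell$ be the number of distinct vectors $\mathbf h_i^\ell$ at its ordinary positions. Each active position raises a capped multiplicity, so there are at most $K\sum_{\ell<L}\tau_\ell$ active positions.

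*Width.* We have $\tau_\ell\le2^{pd}$.

*Depth.* Consider the positions $i$ with a given value of $\mathbf h_i^{\ell-1}$. They have the same query. Under softmax, their sets of relevant positions increase with $i$. The size of this set, capped at $K$, therefore determines the context. Under average-hard attention the same is true among positions with the same maximum score, and there are at most $2^p$ scores. Hence
$$\tau_\ell\le2^p(K+1)\tau_{\ell-1}\le2^{3p}\tau_{\ell-1}.$$
Since $\tau_0\le k$, there are at most $2Kk2^{3p(L-1)}\le k2^{3pL}$ active positions.

*Alphabet.* Build a tree of intervals with levels $0,\dots,L$. The root is $[N]$ and has *budget* $k$. A node of level less than $L$ *marks* the first $K$ occurrences of each letter in its interval, or all of them if there are fewer. Its $m$ marks split the rest of the interval into $m+1$ possibly empty children $I_0,\dots,I_m$. Give $I_t$ the budget $\lfloor t/K\rfloor$.

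A letter occurring in $I_t$ accounts for $K$ of the first $t$ marks. So the budget of a node bounds its number of distinct letters. A node of budget $r$ thus makes at most $Kr$ marks. It has at most one child of budget $r$, at most $K$ children of each smaller budget, and no others.

A path from the root is specified by the levels where the budget drops, the new budgets, and one of $K$ choices per drop. The number of level-$\ell$ nodes of budget at least $b$ is therefore at most

$$\sum_{j\ge0}\binom\ell j\binom{k-b}jK^j\le(1+K\ell)^{k-b}.\tag{3}$$

In particular there are at most $\Delta$ leaves. Leaves and marks alternate along the word, so there are fewer than $\Delta$ marks.

It remains to show that unmarked positions are inactive. We claim that inside a level-$\ell$ node, $\mathbf h_i^\ell$ depends only on $a_i$. This holds at the root. Suppose it holds for a node of level $\ell-1$, and let $J$ be a child. Every $i\in J$ is preceded by $K$ positions with the same state $\mathbf h^{\ell-1}$, so $\mathcal H_i^{\ell-1}=\mathcal H_{i-1}^{\ell-1}$. This multiset is thus constant on the interval $J$, and Lemma 2 gives the claim for $J$. An unmarked position belongs to a node at every level, so it changes none of the $L$ multisets. ■

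**Corollary 4.** *We have $\log W=O(E)$, $\mathrm{len}(T)\le W+1$, and $\mathrm{dfa}(T)\le2(W+1)^W$. For $k\ge2$, also*

$$\mathrm{dfa}(T)\le2(k\Delta)^{2M+1},\qquad M:=KkL(1+KL)^{k-2}.\tag{4}$$

*Proof.* Vandermonde's identity gives $\Delta\le K^k\binom{L+k}{k}\le\big(eK(1+L/k)\big)^k$. Taking logarithms of the three terms of $W$ gives $\log W=O(E)$. Deleting the inactive nonfinal positions of an accepted word gives the length bound.

A DFA can store the memory and one acceptance bit. Every reachable memory is reached by a word of length at most $W$. Letters with equal embeddings are interchangeable, and there are at most $\min\{k,2^{pd}\}\le W$ embeddings. This leaves at most $(W+1)^W$ memories.

For (4), consider the marks made by nodes of budget at least two. By (3), there are at most $M$ of them. They cut the word into at most $M+1$ intervals. Each interval is either a node with at most one distinct letter or a leaf, which contains no marks. The subsequence of all marked letters therefore consists of at most $2M+1$ runs of equal letters, each shorter than $\Delta$. This subsequence determines the memory. ■

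## 4 RECOGNIZERS THAT MATCH THE BOUNDS

Fix $p\ge14$ and set

$$s:=\lfloor p/2\rfloor-1,\qquad Q:=2^s,\qquad H:=s+1,\qquad B:=2^{\lfloor(s-2)/4\rfloor}.\tag{5}$$

Then $B\ge2$, $\log B\ge p/21$, and $4B^4\le Q$ (Appendix A.1). For $p=14$ we have $Q=64$ and $B=2$. All implied constants in this section are absolute.

**Register programs.** A *register* is a hidden coordinate with values in $\{0,\dots,Q\}$ that vanishes at BOS. A *flag* is a Boolean register. The embedding may assign any values to the registers of a letter. It always includes the flag $o$, which is $1$ at every ordinary position.

A *local step* updates registers in parallel at each position. It may apply connectives to two flags, take a minimum with a constant, compare with a constant, multiply by a flag, or form an integer affine combination. Constants and coefficients have magnitude at most $Q$.

A *digit* is a pair of registers $(x,\hat x)$ with $x\le B$ and $\hat x\le B^2$. It is *exact* on a word if $\hat x=x^2$ at every position. A flag $P$ serves as the exact digit $(P,P)$. A *tag* is a possibly empty list of digits.

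A *lookup* takes a query tag $\mathbf x$, a key tag $\mathbf y$ of the same length, and a target flag $P$. It is an attention head with score $0$ at BOS. Before clipping, its score at an ordinary position $j$ is

$$-H\Big(\sum_u\big(\hat x_u(i)-2x_u(i)y_u(j)+\hat y_u(j)\big)+1-P(j)\Big).\tag{6}$$

It returns $\rho(i):=Q\alpha_{i0}\in\{0,\dots,Q\}$ at each ordinary position. If only one tag is named, it is both the query and the key.

**Lemma 5 (Lookups).** *A program with $\ell$ local steps and lookups, $r$ reusable registers, and tags of length $O(r)$ is computed by a transformer with precision $p$, depth $\ell$, and width $O(r)$. If the digits in a lookup are exact, then $\rho(i)=R(n_i)$, where*

$$R(n):=Q\,\mathrm{round}\Big(\frac1{n+1}\Big),\qquad n_i:=|\{j\in[i]:P(j)=1,\ \mathbf y(j)=\mathbf x(i)\}|.$$

*In that case $n_i\ge1$ if and only if $\rho(i)<Q$, and $n_i\ge2$ if and only if $\rho(i)<Q/2$.*

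Appendix A.1 gives the matrices. A program may *assert* that a flag holds at all ordinary positions. One register accumulates the failures at each position. A final lookup with the empty tag rejects the word if any failure is visible. A program may also require a flag at the last position.

**Lemma 6 (Certifying squares).** *A constant number of steps and assertions test whether a digit is exact.*

*Proof.* Use the digit as the tag in two lookups. The first has target $0$ and returns $\rho_0$. The second has target $o$ and returns $\rho_1$. Assert $\rho_0=Q$ and $\rho_1<Q$. An exact digit passes by Lemma 5.

For the converse, put $\epsilon:=\hat x-x^2$, which is an integer. The score (6) equals
$$-H\big((x(i)-x(j))^2+\epsilon(i)+\epsilon(j)+1-P(j)\big).$$
If $\epsilon(i)<0$ for some $i$, then $i$ scores at least $H$ against itself in the first lookup. Hence $\alpha_{i0}\le1/2$, and the first assertion fails. Suppose instead that $\epsilon\ge0$ everywhere and $\epsilon(i)>0$ for some $i$. All ordinary scores in row $i$ of the second lookup are then at most $-H$. Hence $\rho_1(i)=Q$, and the second assertion fails. ■

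**The copy test.** Suppose a program computes a tag, a flag identifying *slots*, and a flag identifying *late* positions. The *copy test* asserts that every late slot sees at least two slots with its own tag.

**Lemma 7.** *Let words $u_f,v_f$ be given for each function $f:X\to Y$ between finite sets, and fix an injective coding of $X\times Y$ by tag values. Suppose that on every word $u_fv_g$:*

1. *the tag is exact;*
2. *the slots of $u_f$ are not late and carry the codes of $(\xi,f(\xi))$, once for each $\xi\in X$;*
3. *the slots of $v_g$ are late and carry the codes of $(\xi,g(\xi))$, once for each $\xi\in X$.*

*Then the transformer whose only requirement is the copy test has $\mathrm{nfa}(T)\ge|Y|^{|X|}$.*

*Proof.* The late slot for $\xi$ sees itself. It sees a second match exactly when $f(\xi)=g(\xi)$. So $u_fv_g$ is accepted exactly when $f=g$.

Now apply the standard fooling-set argument. In an equivalent NFA, choose an accepting run on each $u_fv_f$ and record its state after $u_f$. If two functions $f\ne g$ gave the same state, the NFA would accept $u_fv_g$. ■

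### 4.1 Addresses from precision

**Proposition 8.** *For every $t\ge1$ there are transformers $T,T'$ with precision $p$, $2t+3$ letters, and width and depth $O(t)$, such that $\mathrm{nfa}(T)\ge2^{B^t}$ and $\mathrm{len}(T')\ge B^t$.*

*Proof.* We first show that the input can make a lookup return any $y\in[B^2]$. Put $\nu(y):=\lfloor Q/y\rfloor-1$. Since $4B^4\le Q$, we have $\nu(y)+1\ge4B^2\ge4y$. Division with remainder gives
$$y\le \frac{Q}{\nu(y)+1}<y+\frac14.$$
Under either rounding, therefore,

$$R(\nu(y))=y.\tag{7}$$

*The program.* The letters are a separator $@$ of level $0$, letters $\mathtt a_j,\mathtt b_j$ of level $j$ for $j\in[t]$, and bits $0,1$ of level $t+1$. The embedding contains all letter indicators. Slots are the bit positions. One lookup computes the flag $x_0$, which indicates a visible $@$.

For $j=1,\dots,t$, perform two lookups with tag $(x_0,\dots,x_{j-1})$ and targets $\chi_{\mathtt a_j}$ and $\chi_{\mathtt b_j}$. Call the results $\rho$ and $\rho'$. At positions of level greater than $j$, set
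$$x_j:=\min\{\rho,B\},\qquad \hat x_j:=\min\{\rho',B^2\}.$$
Set both registers to zero elsewhere. On every word this pair is a digit, though it need not be exact.

*The words.* Since $\nu$ is nonnegative and nonincreasing, there are integers $\lambda_c,\mu_c\ge0$ with
$$\lambda_B+\dots+\lambda_c=\nu(c),\qquad \mu_B+\dots+\mu_c=\nu(c^2)\qquad(c\in[B]).$$
Given $f:[B]^t\to\{0,1\}$, put $w(\xi):=f(\xi)$ for $\xi\in[B]^t$. For $j\in[t]$ and $\xi\in[B]^{j-1}$, put
$$w(\xi):=\prod_{c=B,B-1,\dots,1}\mathtt a_j^{\lambda_c}\,\mathtt b_j^{\mu_c}\,w(\xi,c).$$
Let $u_f$ be the word for the empty tuple, and let $v_f:=@\,u_f$.

We claim that in both halves of $u_fv_g$, digit $j$ equals $(c,c^2)$ throughout each factor $w(\xi,c)$ with $\xi\in[B]^{j-1}$, and equals $(0,0)$ elsewhere. The second part holds because these factors contain exactly the positions of level greater than $j$.

For the first part, use induction on $j$. The earlier digits are exact. Every letter of level at least $j$ lies in some $w(\xi)$ with $\xi\in[B]^{j-1}$, and its tag $(x_0,\dots,x_{j-1})$ identifies both the half and $\xi$. A position in $w(\xi,c)$ therefore counts only letters of its own factor $w(\xi)$. It finds $\nu(c)$ copies of $\mathtt a_j$ and $\nu(c^2)$ copies of $\mathtt b_j$. Equation (7) proves the claim.

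*States.* Apply Lemma 7 with tag $(x_1,\dots,x_t,\chi_1)$ and late flag $x_0$.

*Length.* The transformer $T'$ computes the same digits and certifies each one by Lemma 6. For each $j$, it asserts that every slot sees a slot whose tag $(x_1,\dots,x_t)$ is its own tag with digit $j$ replaced by
$$\big(\min\{x_j+1,B\},\ \min\{\hat x_j+2x_j+1,B^2\}\big).$$
This digit is exact whenever digit $j$ is. The last position must be a slot with tag $(1,\dots,1)$. These checks take $O(t)$ steps.

The word $u_f$ is accepted, because it lists $[B]^t$ in decreasing lexicographic order. In any accepted word, all digits are exact. Its set of slot tags contains $(1,\dots,1)$ and is closed under raising a coordinate up to $B$. So the word has at least $B^t$ slots. ■

### 4.2 Addresses from depth

When $L$ is much larger than $k$, each letter can be counted over many layers. The nested words below resemble those that Karandikar et al. (2015) use to count classes of Simon's congruence. Here one small transformer has to distinguish all of them.

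**Proposition 9.** *For all $\kappa,m\ge2$ there are transformers $T,T'$ with precision $p$, $\kappa$ letters, depth $O(\kappa m)$, and width $O(\kappa\lceil\log_Bm\rceil)$, such that $\mathrm{nfa}(T)\ge m^{m^{\kappa-1}}$ and $\mathrm{len}(T')\ge m^\kappa$.*

*Proof.* The alphabet is $[\kappa]$. On any word, define counters $c_\kappa,\dots,c_1$ in this order. A *$j$-class* is a maximal set of ordinary positions agreeing on $c_{j+1},\dots,c_\kappa$. Let $c_j(i)$ be the number of occurrences of the letter $j$ strictly before $i$ in its $j$-class, capped at $2m$.

*The program.* Represent $r\le2m$ by a quotient digit $\lfloor r/m\rfloor\le2\le B$ and the $\lceil\log_Bm\rceil$ base-$B$ digits of $r\bmod m$. Let $\mathrm{code}(r)$ list these numbers and their squares.

We compute $c_j$ in rounds $r=0,\dots,2m-1$. Before round $r$, its registers hold $\mathrm{code}(\min\{c_j,r\})$, and a flag $F$ indicates $c_j\ge r$. Initially the registers are zero and $F=o$.

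In each $j$-class, the flag $P:=F\wedge\chi_j$ holds at all but the first $r$ occurrences of $j$. Thus $c_j(i)\ge r+1$ exactly when $P$ holds strictly earlier in the class. A lookup with target $P$ and the digits of $c_{j+1},\dots,c_\kappa$ as its tag computes this condition as
$$F'(i):=(n_i\ge2)\vee\big(n_i\ge1\wedge\neg P(i)\big).$$
Add $F'\cdot(\mathrm{code}(r+1)-\mathrm{code}(r))$ to the registers, and replace $F$ by $F'$. The update is affine because $r$ is a constant of the round. Each round takes $O(1)$ steps, and all digits are exact on every word.

*The words.* Put $D:=\{0,\dots,m-1\}$ and let $f:D^{\kappa-1}\to[m]$. Set $w(\xi):=1^{f(\xi)}$ for $\xi\in D^{\kappa-1}$. For $2\le j\le\kappa$ and $\xi\in D^{\kappa-j}$, set
$$w(\xi):=\prod_{c=0}^{m-1}\big(w(\xi,c)\,j\big).$$
Call each factor $w(\xi,c)\,j$ a *$j$-block*. Let $u_f=v_f$ be the word for the empty tuple.

On $u_fv_g$, the counter $c_\kappa$ numbers the $\kappa$-blocks from $0$ to $2m-1$. Each $\kappa$-block is therefore a $(\kappa-1)$-class. Suppose a $j$-block with $j\ge3$ is a $(j-1)$-class. Then $c_{j-1}$ numbers its $(j-1)$-blocks from $0$ to $m-1$ and equals $m$ on its last letter. Each of these smaller blocks is thus a $(j-2)$-class.

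By induction, every $2$-block is a $1$-class. The letter $2$ that ends the block for $\xi$ has $(c_\kappa\bmod m,c_{\kappa-1},\dots,c_2)=\xi$. Its counter $c_1$ equals $f(\xi)$ in the first half and $g(\xi)$ in the second.

*States.* Apply Lemma 7. Slots are the occurrences of $2$, and late means $c_\kappa\ge m$. The tag consists of all digits except the quotient digit of $c_\kappa$.

*Length.* Let $T'$ assert that every occurrence of a letter $j\ge2$ has $c_{j-1}\ge m$. It requires $c_\kappa\ge m$ at the last position. It accepts $u_f1$ for the constant function $f=m$.

In any accepted word, a $j$-class containing a position with $c_j\ge m$ has at least $m^j$ elements. For $j=1$ this is immediate. For $j\ge2$, the first $m$ occurrences of $j$ in the class have distinct values of $c_j$. They lie in distinct $(j-1)$-classes contained in the given class. Each has $c_{j-1}\ge m$, so induction applies to all of these classes. The case $j=\kappa$ gives the bound. ■

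### 4.3 One large resource

Two simpler constructions supply the logarithmic terms of (1).

**Proposition 10.** *The following transformers exist at precision $p$.*

1. *For every $n\ge1$: $T,T'$ with two letters, constant width, and depth $O(n^2)$, such that $\mathrm{nfa}(T)\ge2^n$ and $\mathrm{len}(T')\ge n$.*
2. *For every $t\ge1$ and $n\in[B^t]$: $T,T'$ with $2n+1$ letters, constant depth, and width $O(t)$, satisfying the same two bounds.*

*Proof.* (1) Take a CNF formula with $n$ variables and $c$ literal occurrences. We evaluate it on the first $n$ bits of a nonempty word, padded with zeros if necessary.

Let $F_r$ indicate $i\ge r$. Then $F_1=o$, and $F_{r+1}$ holds exactly when at least two visible positions satisfy $F_r$. A lookup with target $F_r\wedge\neg F_{r+1}\wedge\chi_1$ delivers bit $r$ to the last position. Repeat this computation for each literal occurrence, reusing the registers. Two further flags accumulate the current clause and the whole formula. The width is constant and the depth is $O(cn)$.

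For $T$, take the formula with $4n$ literal occurrences stating that two consecutive $n$-bit strings are equal. The fooling-set argument gives $2^n$ states. For $T'$, take the formula stating that bit $n$ is $1$.

(2) Use a separator $@$ and slot letters $(\xi,b)\in[n]\times\{0,1\}$. The embedding holds exact $t$-digit tags for $\xi$ and $\max\{\xi-1,1\}$, and flags for $b$, for $\xi=n$, and for $@$.

For $T$, apply Lemma 7 to $u_f:=(1,f(1))\cdots(n,f(n))$ and $v_f:=@\,u_f$. A position is late if it sees $@$. For $T'$, assert that each slot of index $\xi$ sees a slot of index $\max\{\xi-1,1\}$, and require the last letter to have index $n$. Then $u_f$ is accepted, and every accepted word contains all $n$ indices. ■

## 5 TIGHT SUCCINCTNESS BOUNDS

### 5.1 States and shortest words

**Theorem 11 (All four parameters).** *There is an absolute constant $c_0$ such that, for all $p\ge14$, $k\ge5$, and $d,L\ge c_0$,*
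$$\log\log\mathrm{nfa}^*=\Theta(E),\qquad \log\log\mathrm{dfa}^*=\Theta(E),\qquad \log\mathrm{len}^*=\Theta(E).$$
*The implied constants are absolute.*

*Proof.* Since $E$ is nondecreasing in each parameter, Corollary 4 gives the upper bounds.

Put $X:=\min\{\log\log\mathrm{nfa}^*,\log\mathrm{len}^*\}$ and $\mu:=\min\{d,L,k\}$. Let $C\ge1$ bound the implied constants in Propositions 8–10, and take $c_0\ge4C$. We obtain three bounds.

- Proposition 8 with $t=\lfloor\min\{d/C,L/C,k/5\}\rfloor$ gives $X=\Omega(p\mu)$.
- Proposition 10(1) with $n=\lfloor\sqrt{L/C}\rfloor$ gives $X=\Omega(\log L)$.
- Proposition 10(2) with $t=\lfloor d/C\rfloor$ and $n=\min\{B^t,\lfloor(k-1)/2\rfloor\}$ gives $X=\Omega(\min\{pd,\log k\})$.

If $\mu=d$, then $E\le p\mu+\log L=O(X)$. If $\mu=L$, the first two terms of (1) give $E\le p\mu+\min\{pd,\log k\}=O(X)$. If $\mu=k<4C$, the third term gives $E=O(p+\log L)=O(X)$.

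The remaining case is $\mu=k\ge4C$. Apply Proposition 9 with
$$\kappa:=\lfloor k/(2C)\rfloor\ge2,\qquad m:=\min\{B^{\lfloor d/k\rfloor},\lfloor2L/k\rfloor\}\ge2.$$
The depth is at most $C\kappa m\le L$, and the width is at most $C\kappa\lfloor d/k\rfloor\le d$. Since $L\ge k$, we have $\lfloor2L/k\rfloor^2\ge1+L/k$. Therefore
$$X\ge(\kappa-1)\log m=\Omega\big(\min\{pd,\ k\log(1+L/k)\}\big).$$
The first and third terms of (1) now give
$$E\le p\mu+\log L+\min\{pd,\ k\log(1+L/k)\}=O(X).\qquad■$$

**Theorem 12 (Fixed precision and alphabet).** *Fix $p\ge14$ and $k\ge2$, and leave the width unrestricted. As $L\to\infty$,*
$$\mathrm{len}^*=\Theta(L^k),\qquad \mathrm{nfa}^*=2^{\Theta(L^{k-1}\log L)},\qquad \mathrm{dfa}^*=2^{\Theta(L^{k-1}\log L)}.$$
*Width $O(\log L)$ suffices for the lower bounds. The constants may depend on $p$ and $k$.*

*Proof.* In Corollary 4 we have $W\le\Delta=O(L^k)$ and $M=O(L^{k-1})$, whatever the width. For the lower bounds, use Proposition 9 with $\kappa=k$ and $m=\lfloor L/(Ck)\rfloor$. ■

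**Corollary 13 (Size against precision).** *Let $p\ge14$, and let $S/p$ exceed a sufficiently large constant. Among transformers with precision $p$ and $|T|\le S$, the maxima of $\log\log\mathrm{nfa}(T)$, $\log\log\mathrm{dfa}(T)$, and $\log\mathrm{len}(T)$ are*

- *$\Theta\big((p^2S)^{1/3}\big)$ if the alphabet is unrestricted;*
- *$\Theta(p+\log S)$ over a fixed alphabet of $k\ge5$ letters, with all constants depending on $k$.*

*Proof.* Apply Corollary 4 with $d=d_0$. By (2), $\min\{d_0,L\}^3\le S/p$ and $L,k\le S$. The first two terms of (1) give $E\le p(S/p)^{1/3}+\log S=O((p^2S)^{1/3})$. For fixed $k$, the third gives $E=O(p+\log S)$.

For the lower bounds, use Theorem 11 and (2). In the first case take $d=L=k=\Theta((S/p)^{1/3})$. In the second take constant $d$ and $L=\Theta(S/p)$. ■

**The consistency language.** The language $L_n$ of Anonymous (2026) is nonempty, has four letters, and contains only words of length $2^{n+1}(n+3)$. By Corollary 4, any recognizer satisfies $2^{n+1}(n+3)\le1+(2^{2p}L)^4$. Hence $8p+4\log L\ge n$. The linear precision used in that paper is thus necessary at every width and every depth $2^{o(n)}$.

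### 5.2 Translation into C-RASP$_+$

Yang et al. (2026) ask whether transformers have a polynomial-size translation into C-RASP$_+$. Anonymous (2026) refutes this when the precision may grow. The answer is positive when precision and alphabet are both fixed.

**Theorem 14.** *Every transformer satisfies $\mathrm{cr}(T)\le(W|T|)^{O(1)}\le2^{O(E)}|T|^{O(1)}$. In particular, the translation has polynomial size if $p$ and at least one of $d,L,k$ are fixed. In the parameter range of Theorem 11, some transformer has $\mathrm{cr}(T)\ge2^{\Omega(E)}$. For fixed $p\ge14$ and unrestricted alphabets, the worst case at description length $S$ is $2^{\Theta(S^{1/3})}$.*

*Proof.* The program locates the active positions one after another and makes their letters available to later positions. A Boolean circuit then evaluates $T$ on this short subsequence. Appendix A.2 gives the definitions and the size bound. Each of the three terms of $W$ is polynomial in $|T|$ when $p$ and the corresponding parameter are fixed.

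For the lower bounds, a C-RASP$_+$ program of size $m$ has a DFA with $2^{O(m)}$ states (Anonymous, 2026, Lemma 11). Thus $\mathrm{cr}(T)=\Omega(\log\mathrm{dfa}(T))$. The remaining claims follow from Theorem 11 and the proof of Corollary 13. ■

## 6 NONEMPTINESS AT CONSTANT PRECISION

**Theorem 15.** *Fix $p\ge14$ and $s=\lfloor p/2\rfloor-1$. Nonemptiness of transformers over $\mathbb F_{p,s}$ is NEXP-complete when the alphabet is part of the input. It is NP-complete when any one of width, depth, and alphabet size is bounded by a sufficiently large constant. For the alphabet size, two letters suffice.*

*Proof.* For membership, guess a word of length at most $W+1$ and evaluate $T$ on it. The rounded exponential is a fixed table, so evaluation takes time polynomial in $W$ and $|T|$. We always have $W\le2^{O(|T|)}$. If one of $d,L,k$ is bounded, then $W$ is polynomial in $|T|$. This argument applies to every $s<p$.

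The CNF evaluator in Proposition 10(1) proves NP-hardness with two letters and constant width. Appendix A.3 proves NP-hardness at constant depth, and NEXP-hardness by a tiling reduction. In that reduction, $2n$ separator letters give the tiles $2^{2n}$ distinct addresses, with every address stored in flags. ■

## 7 RELATED WORK AND CONCLUSION

**Succinctness and witness length.** Bergsträßer et al. (2026) study succinctness for unique-hard attention. Yang et al. (2026) prove tight exponential length bounds in terms of total description size. Anonymous (2026) supplies our model, the capped histograms, counting against BOS, and the use of copied tables and tilings.

Henry et al. (2026) work in the multi-head, strictly masked model of Li & Cotterell (2025). Their bound $\binom{rL+k}{k}$, where $r$ depends on the number format, already shows that width cannot make witnesses superpolynomially long for a fixed format and alphabet. Singly exponential automata and membership in NP follow readily from such a bound. We add the matching lower bounds, the depth term, the sharper state count (4), the C-RASP$_+$ translation, and hardness at constant precision.

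**Two-variable logic and subwords.** Satisfiability of $\mathrm{FO}^2[<]$ on words is NEXP-complete in general (Etessami et al., 2002) and NP-complete over bounded alphabets (Weis & Immerman, 2009). Theorem 15 is an analogue for transformers. Our depth bound follows the type-counting idea of Etessami et al., and our alphabet bound is related to the small-model argument of Weis and Immerman. Karandikar et al. (2015) show that Simon's congruence of order $n$ over $k$ letters has $2^{\Theta(n^{k-1}\log n)}$ classes. Theorem 12 attains this growth with a single transformer of logarithmic width.

**Scope.** Squared-distance scores are a standard way to test equality with attention. Proposition 8 makes them usable on $\Omega(p)$-bit digits at constant cost per digit. Our upper bounds rely on exact attention sums and on the absence of positional information. Rounding after each addition can change the class of recognized languages (Nowak et al., 2026). The depth term uses the restriction to one head. We do not determine the constants in $\Theta(E)$, and Theorem 11 does not cover alphabets with fewer than five letters.

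**Conclusion.** In this model, width, depth, and alphabet size each limit how often the memory of attention can change. In the range of Theorem 11, the smallest of the three limits determines both witness length and automaton size. Doubly exponential succinctness requires either growing precision or simultaneous growth of all three resources, and either is sufficient.

## REFERENCES

Anonymous. Softmax transformers are doubly exponentially succinct. Submission to ICLR 2027, 2026.

Pascal Bergsträßer, Ryan Cotterell, and Anthony W. Lin. Transformers are inherently succinct. In *International Conference on Learning Representations*, 2026.

Kousha Etessami, Moshe Y. Vardi, and Thomas Wilke. First-order logic with two variables and unary temporal logic. *Information and Computation*, 179(2), 2002.

Marius Henry, Michael Rizvi-Martel, and Michael Hahn. Quantitative generalization bounds for multi-layer transformers: A few long strings can beat many short ones. arXiv:2610.35715, 2026.

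Prateek Karandikar, Manfred Kufleitner, and Philippe Schnoebelen. On the index of Simon's congruence for piecewise testability. *Information Processing Letters*, 115(4), 2015. arXiv:1310.1278.

Jiaoda Li and Ryan Cotterell. Characterizing the expressivity of fixed-precision transformer language models. In *Advances in Neural Information Processing Systems*, 2025.

Franz Nowak, Ryan Cotterell, and Reda Boumasmoud. A compositional theory of causally masked transformers. arXiv:2607.26988, 2026.

François Schwarzentruber. The complexity of tiling problems. arXiv:1907.00102, 2019.

Philipp Weis and Neil Immerman. Structure theorem and strict alternation hierarchy for FO² on words. *Logical Methods in Computer Science*, 5(3), 2009. arXiv:0907.0616.

Andy Yang, Pascal Bergsträßer, Georg Zetzsche, David Chiang, and Anthony W. Lin. Length generalization bounds for transformers. In *International Conference on Machine Learning*, 2026. arXiv:2603.02238.

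## A REMAINING PROOFS

### A.1 Compiling register programs

**Parameters.** In (5) we have $s\ge6$ and $\log B=\lfloor(p-6)/8\rfloor\ge\max\{1,p/21\}$. The definition of $B$ gives $4B^4\le Q$. Hence $2HB^2\le(s+1)2^{s/2}\le Q$. Also $e^{-H}<2^{-s-1}=\delta/2$. Since $2^{p-s-1}\ge2Q$, all integers in $[-Q,Q]$ are representable.

*Proof of Lemma 5.* Embed BOS as the zero vector. A local step is one layer with zero value map. Represent each constant $c$ by $c\cdot o$, so that registers remain zero at BOS. Registers are nonnegative, so a ReLU copies them, and the second affine map can form affine combinations. At ordinary positions, the other operations are

$$\neg P=1-P,\qquad P\wedge P'=\mathrm{ReLU}(P+P'-1),\qquad P\vee P'=P+P'-(P\wedge P'),$$

$$\min\{x,c\}=x-\mathrm{ReLU}(x-c),\qquad P\cdot x=\mathrm{ReLU}(x-Q(1-P)),$$

$$\mathbb 1\{x\ge c\}=\mathrm{ReLU}(x-c+1)-\mathrm{ReLU}(x-c)\qquad(1\le c\le Q).$$

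All coefficients and affine outputs are integers in $[-Q,Q]$, so rounding has no effect.

A lookup is one layer with
$$\mathbf q_i:=H\big(-\hat{\mathbf x}(i),\ 2\mathbf x(i),\ -\mathbf 1,\ -1\big),\qquad \mathbf k_j:=\big(o(j)\mathbf 1,\ \mathbf y(j),\ \hat{\mathbf y}(j),\ o(j)-P(j)\big),$$
where $\mathbf 1$ has the length of the tags. Each coordinate has magnitude at most $2HB^2\le Q$. The dot product is zero at BOS and equals (6) elsewhere. For long tags it may be clipped. Clipping preserves each of the conditions $\sigma\le-H$, $\sigma=0$, and $\sigma\ge H$.

The value map writes $Q(1-o(j))$ into one reserved coordinate, which is zero before the layer. The context there is $Q\alpha_{i0}$. This is an integer in $[0,Q]$ on every input, because $\alpha_{i0}$ is a grid point of $[0,1]$. At BOS it equals $Q$. The feed-forward map subtracts $Q(1-o)$, stores the result, and clears the reserved coordinate.

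For exact digits, (6) equals $-H\big(\|\mathbf x(i)-\mathbf y(j)\|^2+1-P(j)\big)$. This is zero at the $n_i$ matching targets and at most $-H$ at the other ordinary positions, whose exponentials round to zero. Under both attention rules, therefore, $\alpha_{i0}=\mathrm{round}(1/(n_i+1))$. Finally, $R(0)=Q$, $R(1)=Q/2$, and $R(n)\le Q/3+1/2<Q/2$ for $n\ge2$. ■

The matrices can be written down in time polynomial in their size.

### A.2 The C-RASP$_+$ program

For $0\le t\le W$, let $\mathrm{Act}_t$ and $\mathrm{Acc}_t$ be Boolean circuits that read the letter indicators of a word of length $t+1$. The first decides whether the last position is active. The second decides whether $T$ accepts.

Both circuits can evaluate $T$ directly with integer arithmetic, and the first can then compare capped multiplicities. The rounded exponential and the tie rule are tables with at most $2^p\le W$ entries. So the circuits have size $(W|T|)^{O(1)}$. Each gate becomes one definition.

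Put $G_0:=\top$. For $t=0,\dots,W-1$, define

$$C_t:=G_t\wedge\mathrm{Act}_t(X_1,\dots,X_t,\chi),\qquad A_t:=C_t\wedge(\#[C_t]=1),$$

$$X_{t+1,a}:=\neg A_t\wedge(\#[A_t\wedge\chi_a]\ge1),\qquad G_{t+1}:=\bigvee_aX_{t+1,a}.$$

Here $X_u=(X_{u,a})_a$, and $\chi=(\chi_a)_a$ describes the current letter.

Let $i_1<i_2<\cdots$ be the active positions, and put $i_0:=0$. We claim that $X_{t,a}(i)$ holds exactly when $i_t$ exists, $i_t<i$, and $a_{i_t}=a$.

Assume the claim up to $t$. If $i_t$ does not exist, then $G_t$ and all $X_{t+1,a}$ are false everywhere. Otherwise $C_t$ is false through position $i_t$. Take $i>i_t$ with no active position strictly between $i_t$ and $i$. The memory before $i$ is that of $a_{i_1}\cdots a_{i_t}$, so $C_t(i)$ holds exactly when $i$ is active. The first position satisfying $C_t$ is therefore $i_{t+1}$, and there is none if $i_{t+1}$ does not exist. Thus $A_t$ holds exactly at $i_{t+1}$, which proves the claim for $t+1$.

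With $G_{W+1}:=\bot$, the output is
$$\bigvee_{t=0}^{W}\big(G_t\wedge\neg G_{t+1}\wedge\mathrm{Acc}_t(X_1,\dots,X_t,\chi)\big).$$
At the last position, the first two conjuncts select the number $t$ of earlier active positions. By Proposition 3, this number is at most $W$. The circuit then receives the word with its inactive nonfinal positions deleted, which $T$ classifies in the same way as the original. The total size is $(W|T|)^{O(1)}$. ■

### A.3 Hardness reductions

**Constant depth.** Given a CNF formula with clauses $1,\dots,m$, introduce a letter $(c,\lambda)$ for each literal $\lambda$ of each clause $c$. Its embedding holds binary tags for $c$, for $\max\{c-1,1\}$, for $\lambda$, and for the complement of $\lambda$. It also holds a flag for $c=m$.

Assert that each position sees a letter of clause $\max\{c-1,1\}$ and sees no letter with the complementary literal. Require $c=m$ at the last position. This takes a constant number of steps.

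An accepted word contains a literal from every clause and no complementary pair, so the formula is satisfiable. Conversely, a satisfying assignment gives an accepted word by listing one true literal per clause, in order.

**Tiling.** An instance consists of $n\ge1$ in unary, a set of tiles with four colored edges, and a seed tile. It asks for a tiling of the $2^n\times2^n$ square in which touching edges agree, outer edges are white, and the seed occupies the top-left cell. This problem is NEXP-complete (Schwarzentruber, 2019, Definition 1 and Theorem 3).

The letters are the tiles and separators $@_1,\dots,@_{2n}$. The embedding holds letter indicators and binary tags for the four colors of a tile. For $j=1,\dots,2n$, a lookup computes the flag $z_j$, which indicates a visible $@_j$ with the same values of $z_1,\dots,z_{j-1}$. Read $z_1\cdots z_n$ as a row number and $z_{n+1}\cdots z_{2n}$ as a column number.

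At every tile position, assert the following.

1. It sees only one tile position with its own coordinates.
2. If its column is positive, it sees a tile in the cell to its left whose right color equals its own left color.
3. If its row is positive, it sees a tile in the cell above whose bottom color equals its own top color.
4. Its outer edges, if any, are white, and it is the seed if its coordinates are $(0,0)$.

Require the last position to be a tile with coordinates $(2^n-1,2^n-1)$. Conditions 2 and 3 are lookups whose tags consist of coordinates and a color. Decrements and local tests take polynomially many Boolean steps. All digits are flags and hence exact on every word. Lemma 5 yields the transformer in polynomial time.

Suppose a word is accepted. Starting from its last position, conditions 2 and 3 show that every cell occurs. By condition 1, each occurs exactly once. Conditions 2–4 then say that the tiles form a solution.

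Conversely, take a solution. For $\xi\in\{0,1\}^{2n}$, let $w(\xi)$ be the tile in cell $\xi$. For $|\xi|=j-1<2n$, put $w(\xi):=w(\xi0)\,@_j\,w(\xi1)$. Consider the word for the empty string.

We claim that every position in a factor $w(\xi)$ has $z_1\cdots z_{|\xi|}=\xi$. Assume this for $|\xi|=j-1$. Each occurrence of $@_j$ is the middle letter of exactly one such factor. A position in $w(\xi)$ therefore has $z_j=1$ exactly when it is at or after the middle letter of $w(\xi)$. This proves the claim for length $j$.

The word thus lists the cells row by row with their correct coordinates, so it passes every test. ■
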